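\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary*}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prob}{prob}

\title{Frank-Wolfe Bayesian Quadrature with Random Candidates:\\ Exact Rates for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic integrator reports a posterior distribution over its own error, so it matters how quickly that distribution contracts. For Frank-Wolfe Bayesian Quadrature (FWBQ), fast rates were proved in finite-dimensional function spaces. This excludes the Gaussian kernel with which the method is run, and for that kernel the original guarantee is only $n^{-1/2}$. We determine the rate for the Gaussian kernel when, as in the original implementation, each design point is chosen from a set of random candidates. For every bounded, compactly supported density on $\R^d$ and polynomially many candidates, the worst-case error is almost surely $\exp\{-(1+o(1))(d!)^{1/d}n^{1/d}\log n/(2d)\}$. We also find the exact exponent for Gaussian mixtures, and the corresponding doubly exponential contraction rates. No quadrature rule can improve these exponents by more than a constant factor. Exponents of the same optimal order hold for every way of choosing among the candidates, including line search and Sequential Bayesian Quadrature.
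\end{abstract}

\section{Introduction}

When an integrand is expensive to evaluate, the choice of evaluation points and the assessment of the remaining error both deserve care. Bayesian Quadrature (BQ) \cite{OHagan} addresses the second task by returning a posterior distribution for the integral. Briol, Oates, Girolami and Osborne \cite{Briol} addressed the first by selecting points with the Frank-Wolfe (FW) algorithm. They proved that the resulting method, FWBQ, has error $O(n^{-1})$, and that its line-search version, FWLSBQ, has error $O(e^{-cn})$. Posterior contraction rates follow. They conjectured that the same bounds hold for Sequential BQ (SBQ), which minimises the posterior variance greedily \cite{Huszar}.

Those results require a finite-dimensional reproducing kernel Hilbert space (RKHS), because they rest on an interior-point condition that fails in infinite dimensions \cite{Bach}. The experiments in \cite{Briol} use the Gaussian, or exponentiated-quadratic (EQ), kernel. Its RKHS is infinite-dimensional, and the guarantee drops to the Monte Carlo rate $n^{-1/2}$.

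Later work has not, to our knowledge, closed this gap. The rate $n^{-1/2}$ for SBQ was proved in \cite{SKH}. Karvonen and Santin \cite{KS} recently showed that SBQ is rate-optimal for Sobolev kernels and a class of doubling measures, and they list the Gaussian kernel as an open problem. Rates of exponential type are known for the Gaussian kernel with other designs: points with small fill distance \cite{RZ}, Gauss--Hermite grids \cite{KSW,KOG}, volume sampling \cite{BBC}, and greedy maximisation of the pointwise posterior variance or the interpolation residual \cite{SH,KH,LS}. Those analyses use a property of the design that FW and SBQ points are not known to have. In one dimension any distinct points in an interval give fast convergence \cite{Yarotsky}. For $d\ge2$ this is false, since the points may all lie on a hypersurface.

This paper analyses the algorithms in the form in which \cite{Briol} implements them: each point is the best of finitely many random candidates. Earlier analysis treats this search as a source of additional error \cite{LLB}. We show that it keeps the design away from the zero sets of polynomials, and that this settles the rate. We obtain (i) the exact leading term of the logarithm of the error of FWBQ, (ii) exponents of optimal order for FWLSBQ, SBQ and every other rule for choosing among the candidates, and (iii) exact contraction rates. In particular, the Gaussian-kernel question of \cite{KS} is answered for the random-candidate form of SBQ. We make no claim about versions that optimise exactly over the whole domain without any randomisation.

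\section{Background}

\subsection{Quadrature in a Reproducing Kernel Hilbert Space}

Let $p$ be a bounded probability density on $\R^d$. We use the same letter for its measure and write $p[f]=\int f(x)p(x)\,dx$. Let $\cH$ be the RKHS of a kernel $k$, with feature map $\Phi(x)=k(\cdot,x)$ and mean element $\mu_p=p[\Phi]$. The worst-case error of a rule $\sum_iw_if(x_i)$ over the unit ball of $\cH$ is the maximum mean discrepancy (MMD), $\|\mu_p-\sum_iw_i\Phi(x_i)\|_\cH$. Unless stated otherwise, $k$ is the EQ kernel
\[
k(x,x')=\exp\big(-|x-x'|^2/(2\ell^2)\big).
\]
We consider two classes of densities.
\begin{itemize}
\item[(C)] $p$ has compact support. No regularity of $p$ or of its support is required.
\item[(G)] $p$ is a finite mixture, with positive weights, of non-degenerate Gaussians. Then $s^2$ denotes the largest eigenvalue occurring in their covariance matrices.
\end{itemize}

\subsection{Bayesian Quadrature}

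Under the prior $\mathcal{GP}(0,k)$, the posterior for $p[f]$ given $f(x_1),\dots,f(x_n)$ is $\mathcal N(\hat p_n[f],\sigma_n^2)$. The mean $\hat p_n[f]$ is the quadrature rule on these points with the smallest MMD, and $\sigma_n$ is that MMD \cite{Huszar}. With $V_n=\operatorname{span}\{\Phi(x_1),\dots,\Phi(x_n)\}$, this gives
\begin{equation}\label{eq:dual}
\sigma_n=\dist(\mu_p,V_n)=\sup\big\{|p[f]|:\ \|f\|_\cH\le1,\ f(x_1)=\dots=f(x_n)=0\big\},
\end{equation}
and
\begin{equation}\label{eq:err}
|p[f]-\hat p_n[f]|\le\sigma_n\|f\|_\cH\qquad\text{for all }f\in\cH .
\end{equation}
The infimum of $\sigma_n$ over all choices of $n$ points in $\R^d$ is the error $\sigma_n^{\rm OBQ}$ of Optimal BQ. No $n$-point quadrature rule has a smaller MMD.

\subsection{Selecting Design Points from Random Candidates}

Fix positive integers $M_1\le M_2\le\cdots$. In a \emph{candidate design}, iteration $i$ draws $M_i$ fresh independent points from $p$ and takes $x_i$ to be one of them. The choice may be any measurable function of these candidates and of the past. The following methods take $x_1$ to be the first candidate and differ in how they choose $x_i$ for $i\ge2$.
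\begin{itemize}
\item FWBQ minimises $g_{i-1}(x)-\mu_p(x)$ over the candidates, where $g_i=\frac1i\sum_{j\le i}\Phi(x_j)$.
\item FWLSBQ does the same, with $g_1=\Phi(x_1)$ and with $g_i$ the point nearest to $\mu_p$ on the segment from $g_{i-1}$ to $\Phi(x_i)$.
\item SBQ chooses the candidate that minimises $\sigma_i$.
\end{itemize}
All three then use the BQ weights. The first two are the procedures described in \cite[Appendix A]{Briol}.

\section{Exact Rates in Infinite Dimensions}

Our main result identifies the error from above and from below. All proofs are in the appendices.

\begin{theorem}[Consistency]\label{thm:exact}
Suppose that either
\begin{itemize}
\item[(i)] the method is FWBQ and $\log M_n=O(\log n)$, or
\item[(ii)] the method uses any candidate design and $\log M_n=o(\log n)$.
\end{itemize}
Then, almost surely,
\[
\sigma_n=
\begin{cases}
\exp\Big(-(1+o(1))\,\dfrac{(d!)^{1/d}}{2d}\;n^{1/d}\log n\Big)&\text{in case (C)},\\[3mm]
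\exp\Big(-(1+o(1))\,\dfrac{(d!)^{1/d}}{2}\,\log\Big(1+\dfrac{\ell^2}{s^2}\Big)\;n^{1/d}\Big)&\text{in case (G)}.
\end{cases}
\]
\end{theorem}

By \eqref{eq:err}, the posterior mean converges at least this fast for every $f\in\cH$. Condition (ii) covers FWLSBQ and SBQ with any fixed number of candidates.

The constants have a simple origin. The polynomials of degree at most $h=(d!\,n)^{1/d}$ form a space of dimension about $n$. We show that $n$ design points determine the Taylor coefficients of the integrand up to degree $(1-o(1))h$, and that the rule cannot be accurate much beyond this degree.

With polynomially many candidates, an arbitrary selection rule still gives an exponent of the same order. The argument also gives a rate for all analytic kernels.

\begin{theorem}[Arbitrary selection rules]\label{thm:any}
Let $a>0$. In each case below there are $c>0$ and $n_0$, depending only on $a$, $p$ and $k$, such that the stated bound holds with probability at least $1-n^{-2}$ for every $n\ge n_0$ and every candidate design with $M_n\le n^a$.
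\begin{itemize}
\item[(a)] If $k$ is the EQ kernel and $p$ has compact support, then $\sigma_n\le\exp(-c\,n^{1/d}\log n)$.
\item[(b)] If $k$ is the EQ kernel and $p\{|x|>t\}\le C_0e^{-c_0t^2}$ for some $C_0,c_0>0$ and all $t>0$, then $\sigma_n\le\exp(-c\,n^{1/d})$.
\item[(c)] If $p$ is supported in a closed cube $K$, and $k$ is any kernel that is real-analytic on $\Omega\times\Omega$ for an open set $\Omega\supset K$, then $\sigma_n\le\exp(-c\,n^{1/d}/\log(2M_n))$.
\end{itemize}
\end{theorem}

\emph{Remark:} Asymptotic rates for $\sigma_n$ are informative only in infinite dimensions. Under the hypotheses of \cite{Briol}, the increasing subspaces $V_n$ of the finite-dimensional space $\cH$ are eventually constant. They contain the iterates $g_n$, which converge to $\mu_p$. Hence $\sigma_n=0$ for all large $n$.

We next turn from the posterior mean to the whole posterior distribution.

\begin{theorem}[Contraction]\label{thm:contr}
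Assume (i) or (ii). Almost surely, for every $f\in\cH$ and every bounded open neighbourhood $S$ of $p[f]$, the posterior mass outside $S$ satisfies
\[
\log\log\frac1{\prob(S^c)}\ \sim\
\begin{cases}
d^{-1}(d!\,n)^{1/d}\log n&\text{in case (C)},\\[1mm]
(d!\,n)^{1/d}\log(1+\ell^2/s^2)&\text{in case (G)}.
\end{cases}
\]
\end{theorem}

Global optimisation of all $n$ points cannot change the order of the exponents. The lower bounds needed to see this come from the classical device of integrating the square of a polynomial that vanishes on the design; compare \cite{KSW,KOG}.

\begin{corollary*}
In case (C), $\sigma_n^{\rm OBQ}\ge\exp(-(1+o(1))d^{-1}(d!\,n)^{1/d}\log n)$. In case (G), $\sigma_n^{\rm OBQ}\ge\exp(-O(n^{1/d}))$. Thus, with polynomially many candidates, the exponents of FWBQ, FWLSBQ and SBQ have optimal order in both cases. Moreover, in case (C), under (i) or (ii) and for every $A>2^d$, almost surely $\sigma_{\lceil An\rceil}\le\sigma_n^{\rm OBQ}$ for all large $n$.
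\end{corollary*}

\section{Consequences for the Original Experiments}

The simulation study of \cite{Briol} uses a mixture of 20 Gaussians in $d=2$, the length scale $\ell=0.8$ and a fixed number of candidates. Theorem \ref{thm:exact} applies to this setting. For each of FWBQ, FWLSBQ and SBQ it gives
\[
\mathrm{MMD}^2=\big(1+0.64/s^2\big)^{-(1+o(1))\sqrt{2n}}\qquad\text{almost surely}.
\]
The model selection problem in \cite{Briol} integrates against a truncated Gaussian, so its MMD is bounded by Theorem \ref{thm:any}(b).

Condition (ii) includes $M_n=1$, which is independent sampling. With a fixed number of candidates, therefore, the selection rule affects only the $o(1)$ term. That term may decay slowly, so the result is compatible with the differences between methods seen at moderate $n$. All our statements concern exact arithmetic.

\section{Conclusions}

FWBQ with random candidates does not need a finite-dimensional RKHS to converge quickly. For the EQ kernel its error has an explicit exponent of optimal order, and its posterior contracts doubly exponentially. The only property of FW used in the proof is that its points equidistribute. We have not determined whether FWLSBQ and SBQ keep the constants of Theorem \ref{thm:exact} when the number of candidates grows polynomially.

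\section*{Supplementary Material}

Throughout, $\vol$ is Lebesgue measure and $\Ball(x,D)$ is the closed Euclidean ball. We rescale $\R^d$ so that $\ell=1$, which replaces $s$ by $s/\ell$. The constants $c,C>0$ may change from line to line. We set
\[
B_n=M_n\|p\|_\infty,\qquad h=(d!\,n)^{1/d}.
\]

\subsection*{Appendix A: Properties of Candidate Designs}

We use three facts about the algorithms. The first is that each point has a bounded density given the past, as in the smoothed analysis of online learning \cite{HRS}.

\begin{lemma}\label{lem:rare}
For $i\le n$, let $Z_i\subset\R^d$ be a set depending measurably on $x_1,\dots,x_{i-1}$, with $\vol Z_i\le\eta\le1/B_n$. For $r>0$, the probability that $x_i\in Z_i$ for at least $r$ indices is at most $2^n(B_n\eta)^r$.
\end{lemma}

\begin{proof}
Given the past, some candidate of iteration $i$ lies in $Z_i$ with probability at most $B_n\eta$. By successive conditioning, a fixed set of at least $r$ indices all satisfy $x_i\in Z_i$ with probability at most $(B_n\eta)^r$. There are at most $2^n$ such sets.
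\end{proof}

Second, suppose that $M_n\le n^a$ and that $p$ satisfies the tail bound of Theorem \ref{thm:any}(b), as it does in cases (C) and (G). A union bound over all candidates gives, for large $n$,
\begin{equation}\label{eq:radius}
\mathbb P\Big(\max_{i\le n}|x_i|>\log n\Big)\le C_0n^{a+1}e^{-c_0\log^2n}\le n^{-3}.
\end{equation}
Hence, under (i) or (ii), almost surely $\max_{i\le n}|x_i|\le\log n$ for all large $n$.

The third fact is specific to FW and follows from the usual herding recursion.

\begin{lemma}\label{lem:equi}
For FWBQ with any sequence $(M_i)$, the measures $\frac1n\sum_{i\le n}\delta_{x_i}$ converge weakly to $p$ almost surely.
\end{lemma}

\begin{proof}
Put $\Delta_n=n(g_n-\mu_p)$. Then
\[
\|\Delta_{n+1}\|_\cH^2=\|\Delta_n\|_\cH^2+2\big(\Delta_n(x_{n+1})-p[\Delta_n]\big)+\|\Phi(x_{n+1})-\mu_p\|_\cH^2 .
\]
The value $\Delta_n(x_{n+1})$ is at most the value of $\Delta_n$ at the first candidate, whose conditional mean is $p[\Delta_n]$. The last term is at most 4. So $\mathbb E\|\Delta_n\|_\cH^2\le4n$, and $\Delta_n/n\to0$ almost surely along the perfect squares. Since $\|\Delta_{n+1}-\Delta_n\|_\cH\le2$, the same holds along all $n$. Thus $\frac1n\sum_if(x_i)\to p[f]$ for all $f\in\cH$. The space $\cH$ is dense in $C_0(\R^d)$ \cite{SFL} and $p$ is a probability measure, so weak convergence follows.
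\end{proof}

\subsection*{Appendix B: Design Points Control Polynomials}

The next lemma combines Lagrange interpolation with the reduction to a ray used by Brudnyi and Ganzburg \cite{BG}. Let $\varsigma_d$ be the area of the unit sphere in $\R^d$ and put $c_d=2e\varsigma_d$. We write $\partial_z$ for the derivative along a unit vector $z$.

\begin{lemma}\label{lem:interp}
Let $E\subset\Ball(x,D)$ be compact, with $\vol E\ge\eta>0$, and let $j\ge1$. Suppose that $f$ is smooth, that $|f|\le\delta$ on $E$, and that $|\partial_z^jf|\le\Gamma j!$ for all unit $z$ on the segments joining $x$ to $E$. Then
\[
|f(x)|\le\delta\,(c_dD^d/\eta)^{j-1}+\Gamma D^j .
\]
\end{lemma}

\begin{proof}
By polar coordinates about $x$, there is a unit $z$ for which $E_z=\{t\in[0,D]:x+tz\in E\}$ has length at least $l=\eta/(\varsigma_dD^{d-1})$. For $1\le i\le j$, let $t_i$ be the first $t$ at which $E_z\cap[0,t]$ has length $il/j$. Then $t_i\in E_z$ and $|t_i-t_{i'}|\ge|i-i'|\,l/j$. Interpolate $t\mapsto f(x+tz)$ at these $j$ points and evaluate at $t=0$. The remainder is at most $\Gamma D^j$ in absolute value, and the interpolant is at most
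\[
\delta\sum_{i=1}^j\frac{(Dj/l)^{j-1}}{(i-1)!\,(j-i)!}=\delta\,\frac{(2Dj/l)^{j-1}}{(j-1)!}\le\delta\,(2eD/l)^{j-1}.\qedhere
\]
\end{proof}

Note that the base $c_dD^d/\eta$ is at least 1.

Let $\Pi_m$ be the space of real polynomials of total degree at most $m$. Its dimension is $N_m=\binom{m+d}d$, so $N_m/n\to b^d$ whenever $m/h\to b>0$. Let $\|q\|$ be the Euclidean norm of the monomial coefficients of $q$. By Cauchy--Schwarz, for $q\in\Pi_m$, $x\in\mathbb C^d$ and any polynomial $v$,
\begin{equation}\label{eq:growth}
|q(x)|\le\sqrt{N_m}\,\max(1,|x|)^m\|q\|,\qquad\|qv\|\le\sqrt{N_m}\,\|q\|\,\|v\| .
\end{equation}
We also need a Remez-type bound. For $m\ge1$, $\|q\|=1$, $R\ge\sqrt d$ and $t>0$,
\begin{equation}\label{eq:remez}
\vol\{x\in\Ball(0,R):|q(x)|\le t\}\le C_dR^d\,t^{1/m}.
\end{equation}
To prove it, note that the absolute values of the coefficients of all the Lagrange polynomials for the nodes $0,\frac1m,\dots,1$ sum to at most $\sum_i(2m)^m/(i!\,(m-i)!)\le(4e)^m$. Interpolation on the product grid therefore gives $1\le(4e)^{dm}\sup_{[0,1]^d}|q|$. If the set in \eqref{eq:remez} has volume $\eta>0$, then Lemma \ref{lem:interp}, with $D=2R$, $j=m+1$ and $\Gamma=0$, bounds this supremum by $t(c_d(2R)^d/\eta)^m$. This yields \eqref{eq:remez}.

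On most cells of a fine partition, the exponent $1/m$ can be improved by any fixed factor. This is in the spirit of the local growth estimates of \cite{DF}.

\begin{lemma}\label{lem:local}
Let $\kappa,\beta\in(0,1)$. There are a finite family $\cQ$ of closed cubes and a constant $C$ with the following property. For every $m\ge1/\beta$ and every $q\in\Pi_m$ with $\|q\|=1$, there is a subfamily $\cQ(q)$ whose union has $p$-mass at least $1-\kappa$ and for which
\[
\vol\{x\in Q:|q(x)|\le t\}\le C\,t^{1/(\beta m)}\qquad(Q\in\cQ(q),\ t>0).
\]
\end{lemma}

\begin{proof}
Choose a cube $K$ with $p(K)\ge1-\kappa/2$. By \eqref{eq:remez} and the boundedness of $p$, there is $b\in(0,1)$ such that $p\{x\in K:|q(x)|\le b^m\}\le\kappa/2$ for all such $m$ and $q$. By \eqref{eq:growth} and Cauchy's estimate on discs of radius 1, there is $A$, depending only on $K$, such that $|\partial_z^jq|\le A^mj!$ on $K$.

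Let $\cQ$ be a subdivision of $K$ into equal cubes of diameter $D<1$ with $AD^\beta\le b/2$. Let $\cQ(q)$ consist of the cubes that contain a point where $|q|>b^m$. Their union has mass at least $1-\kappa$.

Take $Q\in\cQ(q)$ and suppose that the sublevel set in $Q$ has volume $\eta>0$. Apply Lemma \ref{lem:interp} at a point of $Q$ where $|q|>b^m$, with $j=\lceil\beta m\rceil$. The remainder satisfies $A^mD^j\le b^m/2$. Hence $b^m/2\le t(c_d/\eta)^{\beta m}$, and so $\eta\le2c_db^{-1/\beta}t^{1/(\beta m)}$.
\end{proof}

Both halves of Theorem \ref{thm:exact} will be deduced from the following result. The determinant count in its first step is the elliptical potential argument from linear bandits \cite{APS}.

\begin{proposition}\label{prop:norming}
Assume (i) or (ii), and (C) or (G). Let $m=m(n)\asymp h$, and let $U_n\subset\Pi_m$ be deterministic subspaces with $\limsup_n\dim U_n/n<1$. Then, almost surely,
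\[
\|q\|\le h^{o(h)}\max_{i\le n}|q(x_i)|\qquad\text{uniformly over }q\in U_n .
\]
\end{proposition}

\begin{proof}
Choose $\kappa\in(0,1/5)$ such that $N:=\dim U_n\le(1-5\kappa)n$ for large $n$. Fix a rational $\theta>0$ and put $\lambda=n^{-\theta m}$. Call $n$ \emph{bad} if some $q\in U_n$ with $\|q\|=1$ has $\max_{i\le n}|q(x_i)|\le\lambda$. Since $m\log n\asymp h\log h$, it suffices to prove that almost surely only finitely many $n$ are bad.

\emph{Step 1: a determinant count.} Give $U_n$ the inner product of $\|\cdot\|$, and let $\phi(x)\in U_n$ represent evaluation at $x$. Define
\[
\Lambda_i=I+\lambda^{-2}\sum_{j\le i}\phi(x_j)\phi(x_j)^\top,\qquad W_i(x)=\phi(x)^\top\Lambda_i^{-1}\phi(x),\qquad E_i=\{x:W_{i-1}(x)\le\lambda^{2\kappa}\}.
\]
For fixed $n$, the set $E_i$ is determined by $x_1,\dots,x_{i-1}$. By \eqref{eq:radius} and \eqref{eq:growth}, almost surely $\max_{i\le n}\|\phi(x_i)\|\le n^{o(m)}$. The matrix determinant lemma then gives
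\[
\prod_{i=1}^n\big(1+\lambda^{-2}W_{i-1}(x_i)\big)=\det\Lambda_n\le\Big(1+n\lambda^{-2}\max_{i\le n}\|\phi(x_i)\|^2\Big)^N\le\lambda^{-2N(1+o(1))}.
\]
Every factor on the left is at least 1, and those with $x_i\notin E_i$ exceed $\lambda^{-2(1-\kappa)}$. There are therefore at most $(1+o(1))N/(1-\kappa)$ of the latter. Since $(1-5\kappa)/(1-\kappa)<1-4\kappa$, almost surely
\begin{equation}\label{eq:many}
\#\{i\le n:x_i\in E_i\}\ge4\kappa n\qquad\text{for all large }n.
\end{equation}

\emph{Step 2: for bad $n$, all the $E_i$ lie in one sublevel set.} Let $q$ witness that $n$ is bad. Then $q^\top\Lambda_iq\le1+n$ for $0\le i\le n$, so $q(x)^2\le(1+n)W_i(x)$ by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:sub}
E_1,\dots,E_n\subset\{|q|\le t\},\qquad t=\sqrt{1+n}\,\lambda^\kappa .
\end{equation}
For large $n$ we have $t^{1/m}\le2n^{-\theta\kappa}$.

\emph{Step 3, under (ii).} Let $Z_i=E_i\cap\Ball(0,\log n)$ if this set has volume at most $\eta_n=n^{-\theta\kappa/2}$, and let $Z_i=\emptyset$ otherwise. If $n$ is large and bad, then \eqref{eq:remez} and \eqref{eq:sub} show that the first alternative holds for every $i$. By \eqref{eq:radius} and \eqref{eq:many}, at least $4\kappa n$ indices then satisfy $x_i\in Z_i$.

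\emph{Step 3, under (i).} Choose $a>0$ such that $B_n\le n^a$ for large $n$, and choose $\beta\in(0,1)$ with $\theta\kappa/\beta\ge a+2$. Take $\cQ$ from Lemma \ref{lem:local}. Let $Z_i$ be the union of those sets $E_i\cap Q$, $Q\in\cQ$, whose volume is at most $n^{-a-1}$. Then $\vol Z_i\le\eta_n=(\#\cQ)\,n^{-a-1}$.

Suppose that $n$ is large and bad. By Lemma \ref{lem:local} and \eqref{eq:sub}, for every $i\le n$ and $Q\in\cQ(q)$,
\[
\vol(E_i\cap Q)\le C\,2^{1/\beta}n^{-a-2}\le n^{-a-1},
\]
so $E_i\cap Q\subset Z_i$. The family $\cQ$ has finitely many subfamilies, and the union of each is a continuity set of $p$. By Lemma \ref{lem:equi}, for all large $n$ and uniformly in $q$, at most $2\kappa n$ design points lie outside the union of $\cQ(q)$. By \eqref{eq:many}, at least $2\kappa n$ indices satisfy $x_i\in Z_i$.

\emph{Step 4: conclusion.} In both cases $Z_i$ is defined from $x_1,\dots,x_{i-1}$ without reference to $q$, and $B_n\eta_n\to0$. By Lemma \ref{lem:rare}, the probability that $x_i\in Z_i$ for at least $2\kappa n$ indices is at most $2^n(B_n\eta_n)^{2\kappa n}$ for large $n$. This is summable, and the Borel--Cantelli lemma completes the proof.
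\end{proof}

\subsection*{Appendix C: Proofs of the Theorems and the Corollary}

We use the standard description of the EQ space \cite[Section 4.4]{SC}. It consists of the functions $f=e^{-|x|^2/2}F$, where $F=\sum_\alpha a_\alpha x^\alpha$ and
\[
\|f\|_\cH^2=\|F\|_*^2:=\sum_\alpha\alpha!\,a_\alpha^2<\infty .
\]
Let $\nu$ be the measure with density $e^{-|x|^2/2}p(x)$. Then \eqref{eq:dual} becomes
\begin{equation}\label{eq:dual2}
\sigma_n=\sup\big\{|\nu[F]|:\ \|F\|_*\le1,\ F(x_1)=\dots=F(x_n)=0\big\}.
\end{equation}
Write $F_j$ for the homogeneous part of $F$ of degree $j$, and $F_{\le m}=\sum_{j\le m}F_j$. We have
\begin{equation}\label{eq:fock}
|F_j(x)|\le\|F\|_*\frac{|x|^j}{\sqrt{j!}},\qquad|\nu[F]|\le\|F\|_*,\qquad\|q\|_*\le\sqrt{m!}\,\|q\|\quad(q\in\Pi_m).
\end{equation}
The first bound follows from Cauchy--Schwarz and the multinomial theorem, the second from $k(x,x)=1$, and the third from $\alpha!\le|\alpha|!$.

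In case (G), put $\omega=s^2/(1+s^2)$. Choose orthonormal coordinates so that the covariance matrix $\Sigma$ of some component satisfies $\Sigma e_1=s^2e_1$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Since $\log h\sim d^{-1}\log n$, we must show that $\log\sigma_n\sim-\frac12h\log h$ in case (C), and that $\log\sigma_n\sim\frac12h\log\omega$ in case (G). Fix a rational $\varepsilon\in(0,1/4)$. The four estimates \eqref{eq:U1}--\eqref{eq:L2} below hold almost surely, and the theorem follows by letting $\varepsilon\to0$.

\emph{Upper bounds.} Let $m=\lfloor(1-\varepsilon)h\rfloor$, and let $F$ be admissible in \eqref{eq:dual2}. All estimates are uniform in $F$. By \eqref{eq:fock} and Stirling's formula,
\begin{equation}\label{eq:tail}
\sup_{|x|\le\log n}|F(x)-F_{\le m}(x)|\le\sum_{j>m}\frac{(\log n)^j}{\sqrt{j!}}\le h^{-m/2+o(h)} .
\end{equation}
Since $F$ vanishes on the design, the same bound holds for $\max_i|F_{\le m}(x_i)|$. Proposition \ref{prop:norming}, with $U_n=\Pi_m$, gives
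\begin{equation}\label{eq:coef}
\|F_{\le m}\|\le h^{-m/2+o(h)}.
\end{equation}
In case (C), the bounds \eqref{eq:growth}, \eqref{eq:tail} and \eqref{eq:coef} give $|F|\le h^{-m/2+o(h)}$ on the support of $p$. Therefore
\begin{equation}\label{eq:U1}
\log\sigma_n\le-\tfrac12(1-\varepsilon+o(1))\,h\log h .
\end{equation}

In case (G), put $m'=\lfloor(1-2\varepsilon)h\rfloor$. By \eqref{eq:fock} and \eqref{eq:coef},
\[
|\nu[F_{\le m'}]|\le\sqrt{m'!}\,\|F_{\le m}\|\le h^{-\varepsilon h/2+o(h)},
\]
which decays faster than any exponential in $h$. For the higher degrees, let $\omega'\in(\omega,1)$. Then $\int e^{|x|^2/(2\omega')}d\nu<\infty$, because $1/\omega'-1<1/s^2$. Also $|x|^j\le(j\omega'/e)^{j/2}e^{|x|^2/(2\omega')}$ and $j!\ge(j/e)^j$. With \eqref{eq:fock}, these give $\nu[|F_j|]\le C(\omega')^{j/2}$. Summing over $j>m'$, and using that $\omega'>\omega$ is arbitrary, we obtain
\begin{equation}\label{eq:U2}
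\log\sigma_n\le\tfrac12(1-2\varepsilon)\,h\log\omega+o(h).
\end{equation}

\emph{Lower bounds.} Now let $m=\lceil h\rceil$ and $r=\lfloor\varepsilon h\rfloor$. Then $N_m>m^d/d!\ge n$. Let $U_n$ be the orthogonal complement of $\Pi_r$ in $\Pi_m$ for the inner product of $L^2(\nu)$. Since $\dim U_n/n\to1-\varepsilon^d$, Proposition \ref{prop:norming} applies to $U_n$.

Consider case (C). As $N_m>n$, some non-zero polynomial $u+v$, with $u\in U_n$ and $v\in\Pi_r$, vanishes on the design. The proposition and \eqref{eq:growth} give
\[
\|u\|\le h^{o(h)}\max_i|v(x_i)|\le h^{o(h)}\|v\|.
\]
In particular $v\ne0$, and we normalise so that $\|v\|=1$. The polynomial $F=(u+v)v$ vanishes on the design. By \eqref{eq:remez} there is a constant $b>0$ with $p\{|v|\le b^r\}\le1/2$. Orthogonality therefore gives $\nu[F]=\nu[v^2]\ge e^{-O(h)}$. On the other hand, $\|F\|_*\le\sqrt{(m+r)!}\,h^{o(h)}$ by \eqref{eq:growth} and \eqref{eq:fock}. Hence \eqref{eq:dual2} yields
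\begin{equation}\label{eq:L1}
\log\sigma_n\ge-\tfrac12(1+\varepsilon+o(1))\,h\log h .
\end{equation}

Consider case (G). In the rest of this proof, $c$ and $C$ do not depend on $\varepsilon$. Let $\xi$ be the first coordinate function, and let $J$ be the least even integer with $J\ge(1+2\varepsilon)h$. The space $U_n\times\Pi_r$ has dimension $N_m>n$, so it contains a non-zero pair $(u,v)$ for which $u+\xi^Jv$ vanishes on the design. Since $(\log n)^{J+r}=h^{o(h)}$, the proposition again gives $\|u\|\le h^{o(h)}\|v\|$, and $v\ne0$. Normalise so that $\tilde v(y)=v(\sqrt J\,y)$ has $\|\tilde v\|=1$. Then $\|v\|\le1$. The polynomial
\[
F=uv+Y,\qquad Y=\xi^Jv^2\ge0,
\]
vanishes on the design. Its first term satisfies
\begin{equation}\label{eq:uv}
|\nu[uv]|\le\|uv\|_*\le\sqrt{(m+r)!}\,h^{o(h)}\le\sqrt{J!}\;h^{-\varepsilon h/2+o(h)} .
\end{equation}
Next write $v^2=\sum_{|\alpha|\le2r}b_\alpha J^{-|\alpha|/2}x^\alpha$, where the $b_\alpha$ are the coefficients of $\tilde v^2$, so that $\sum|b_\alpha|\le N_r$. Since $2r\le J$, we have $\|\xi^Jx^\alpha\|_*^2\le(J+|\alpha|)!\le J!\,(2J)^{|\alpha|}$. Thus
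\begin{equation}\label{eq:Ynorm}
\|Y\|_*\le2^rN_r\sqrt{J!}.
\end{equation}
To bound $\nu[Y]$ from below, integrate over the points $x=\sqrt J\,y$ with $y\in Q=\sqrt\omega\,e_1+[0,\varepsilon]^d$. At these points $\xi^J\ge(J\omega)^{J/2}$. The form $y^\top(I+\Sigma^{-1})y$ equals 1 at $y=\sqrt\omega\,e_1$, so the density of $\nu$ at these points is at least
\[
c\exp\Big(-\tfrac J2\,y^\top(I+\Sigma^{-1})y-C\sqrt J\Big)\ge\exp\big(-J/2-C\varepsilon h-o(h)\big).
\]
By \eqref{eq:remez}, $|\tilde v|\ge(c\varepsilon^d)^r$ on at least half of $Q$. Since $\sqrt{J!}=(J/e)^{J/2}e^{o(h)}$, it follows that
\begin{equation}\label{eq:Yint}
\nu[Y]\ge\sqrt{J!}\;\omega^{J/2}\exp\big(-C\varepsilon\log(1/\varepsilon)\,h-o(h)\big).
\end{equation}
The bound \eqref{eq:uv} is negligible compared with the right-hand sides of \eqref{eq:Ynorm} and \eqref{eq:Yint}. So $\sigma_n\ge\nu[F]/\|F\|_*$ gives
\begin{equation}\label{eq:L2}
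\log\sigma_n\ge\tfrac12(1+2\varepsilon)\,h\log\omega-C\varepsilon\log(1/\varepsilon)\,h-o(h).
\end{equation}
This completes the proof.
\end{proof}

For Theorem \ref{thm:any}, let $P_i(x)=\dist(\Phi(x),V_i)$, with $V_0=\{0\}$. This is the posterior standard deviation at $x$. It is non-increasing in $i$, and $|f|\le P_n$ for every $f$ admissible in \eqref{eq:dual}. The deterministic half of the next lemma adapts the determinant argument of \cite{DPW}.

\begin{lemma}\label{lem:small}
Let $K$ be compact, and let $k$ be any continuous kernel with $k(x,x)\le1$ on $K$. Suppose that every $\Phi(x)$, $x\in K$, lies within distance $\tau>0$ of a fixed subspace of dimension $N$, where $1\le N\le n/4$. Put $\delta=\sqrt{2\tau}$. Then
\[
\mathbb P\Big(x_1,\dots,x_n\in K\ \text{ and }\ \vol\{x\in K:P_n(x)\le\delta\}\le\frac1{16B_n}\Big)\le2^{-n}.
\]
\end{lemma}

\begin{proof}
Suppose that $2N$ indices satisfy $x_i\in K$ and $P_{i-1}(x_i)>\delta$. By Gram--Schmidt, the Gram matrix of their features has determinant greater than $\delta^{4N}=(2\tau)^{2N}$. This matrix has trace at most $2N$. It is also the sum of two positive semidefinite matrices, one of rank at most $N$ and one of trace at most $2N\tau^2$. By Weyl's inequality, its $N$ smallest eigenvalues sum to at most $2N\tau^2$. The AM--GM inequality, applied to each half of the spectrum, bounds the determinant by $2^N(2\tau^2)^N=(2\tau)^{2N}$. This is a contradiction.

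Let $Z_i=\{x\in K:P_{i-1}(x)\le\delta\}$ if this set has volume at most $1/(16B_n)$, and let $Z_i=\emptyset$ otherwise. On the event in the statement, the first alternative holds for all $i\le n$. Hence $x_i\in Z_i$ for at least $n-2N\ge n/2$ indices. By Lemma \ref{lem:rare}, this has probability at most $2^n16^{-n/2}=2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $f$ be admissible in \eqref{eq:dual}. For a smooth kernel, derivatives at a point are bounded functionals on $\cH$, and \cite[Corollary 4.36]{SC}
\begin{equation}\label{eq:deriv}
|\partial_z^jf(x)|^2\le\|f\|_\cH^2\;\partial_{z,x}^j\partial_{z,x'}^jk(x,x')\big|_{x'=x}.
\end{equation}

\emph{Parts (a) and (b).} For the EQ kernel, the right-hand side of \eqref{eq:deriv} is at most $(2j-1)!!\le2^jj!$. So we may take $\Gamma=(2e/j)^{j/2}$ in Lemma \ref{lem:interp}.

Let $K=\Ball(0,\log n)$ and $L=\lfloor(n/4)^{1/d}\rfloor$. The space $e^{-|x|^2/2}\Pi_{L-1}$ has dimension at most $L^d\le n/4$. The squared distance from $\Phi(x)$ to this space is
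\[
e^{-|x|^2}\sum_{j\ge L}\frac{|x|^{2j}}{j!}\le\frac{|x|^{2L}}{L!}.
\]
Thus Lemma \ref{lem:small} applies with $\tau=(\log n)^L/\sqrt{L!}$, which gives $\delta=L^{-L/4+o(L)}$. By that lemma and \eqref{eq:radius}, with probability at least $1-n^{-2}$ there is a compact subset of $K$, of volume at least $1/(16B_n)$, on which every admissible $f$ satisfies $|f|\le\delta$.

Let $2\log n\le D\le\sqrt L$. For $|x|\le D/2$ and $j\ge1$, Lemma \ref{lem:interp} gives
\[
|f(x)|\le\delta\,(16c_dB_nD^d)^{j-1}+(2eD^2/j)^{j/2}.
\]
For large $n$, the first base is at most $L^{C_1}$, where $C_1=d(a+1)$. Take $j=\lfloor L/(8C_1)\rfloor$. The first term is then at most $L^{-L/8+o(L)}$.

For (a), take $D=2\log n$. The second term is $j^{-j/2+o(j)}$, and $\Ball(0,D/2)$ contains the support of $p$ for large $n$. For (b), take $D=\sqrt j/10$. The second term is at most $e^{-j}$. Since $|f|\le1$ everywhere, the region $|x|>D/2$ contributes at most $C_0e^{-c_0j/400}$ to $|p[f]|$. As $j\asymp L\asymp n^{1/d}$, both claims follow from \eqref{eq:dual}.

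\emph{Part (c).} We propagate smallness along a chain of cubes, as in \cite{Vessella}. Multiply $k$ by a constant so that $k(x,x)\le1$ on $K$. By analyticity, compactness and \eqref{eq:deriv}, there is $A$ such that $|\partial_z^jf|\le A^jj!$ on $K$ for all $j\ge1$ and all $f$ in the unit ball of $\cH$.

Divide $K$ into $J$ equal cubes of diameter at most $1/(4A)$, and put $L=\lfloor(n/(4J))^{1/d}\rfloor$. Consider the span of the representers of all derivatives of order less than $L$ at the centres of these cubes. Its dimension is at most $JL^d\le n/4$. By Taylor's theorem, it lies within $\tau=4^{-L}$ of each $\Phi(x)$, $x\in K$. By Lemma \ref{lem:small}, with probability at least $1-2^{-n}$, one of the cubes has a compact subset of volume at least $\eta=1/(16JB_n)$ on which $|f|\le\delta=\sqrt2\,2^{-L}$.

Apply Lemma \ref{lem:interp} with $D=1/(2A)$ and $j=1+\lfloor\log(1/\delta)/\log(2T)\rfloor$, where $T=c_dD^d/\eta$. On this cube, and on every cube touching it,
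\[
|f|\le\delta T^{j-1}+2^{-j}\le3\cdot2^{-j}\le3\,\delta^{\log2/\log(2T)} .
\]
Here $\log(2T)\le C\log(2M_n)$. Now repeat the step, with the new bound in place of $\delta$ and with $\eta$ the volume of a whole cube, so that $T$ is constant. After at most $J$ repetitions we obtain $\sup_K|f|\le3^{J+1}\delta^{c/\log(2M_n)}$. Since $L/\log(2M_n)\to\infty$, the prefactor can be absorbed into the exponent, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contr}]
We pass from the error to the posterior through Gaussian tails, as in \cite{Briol}. Let $\gamma=\dist(p[f],S^c)>0$ and $\gamma'=\sup_{y\in S}|y-p[f]|<\infty$, and let $\zeta$ be a standard normal variable. By \eqref{eq:err}, with the design held fixed,
\[
\mathbb P\big(|\zeta|>\gamma'/\sigma_n+\|f\|_\cH\big)\le\prob(S^c)\le\mathbb P\big(|\zeta|\ge\gamma/\sigma_n-\|f\|_\cH\big).
\]
Since $\log\mathbb P(|\zeta|>t)\sim-t^2/2$ and $\sigma_n\to0$, we get $\log(1/\prob(S^c))\asymp\sigma_n^{-2}$. Take logarithms and apply Theorem \ref{thm:exact}.
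\end{proof}

\begin{proof}[Proof of the Corollary]
Let $m=\lceil h\rceil$. For any $n$ points in $\R^d$, some non-zero $q\in\Pi_m$ vanishes on all of them. By \eqref{eq:dual2}, their error is at least $\nu[q^2]/\|q^2\|_*$. The estimates below are uniform in the points.

In case (C), normalise so that $\|q\|=1$. Then $\nu[q^2]\ge e^{-O(h)}$ by \eqref{eq:remez}, while $\|q^2\|_*\le\sqrt{(2m)!\,N_m}=h^{h+o(h)}$. Hence $\log\sigma_n^{\rm OBQ}\ge-(1+o(1))h\log h$.

In case (G), normalise so that $\tilde q(y)=q(\sqrt m\,y)$ has $\|\tilde q\|=1$. Since $\alpha!\le(2m)^{|\alpha|}$ for $|\alpha|\le2m$, we have $\|q^2\|_*\le2^mN_m$. On $\sqrt m\,[0,1]^d$ the density of $\nu$ is at least $e^{-O(h)}$. By \eqref{eq:remez} applied to $\tilde q$, also $q^2\ge e^{-O(h)}$ on half of that cube. Hence $\sigma_n^{\rm OBQ}\ge e^{-O(h)}$.

These bounds match Theorem \ref{thm:any}(a) and (b) up to constant factors in the exponent. Finally, in case (C), Theorem \ref{thm:exact} gives $\log\sigma_{\lceil An\rceil}\sim-\frac12A^{1/d}h\log h$, and $\frac12A^{1/d}>1$ when $A>2^d$.
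\end{proof}

\end{document}
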